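# Sharp Time-Uniform Estimates for Interacting Metropolis Models with Random Walk Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** Del Moral and Doucet proved that their interacting Metropolis model converges uniformly in time when the Metropolis ratio is bounded and the backward kernel is strongly mixing. We dispense with both hypotheses for centred random walk kernels on $\mathbb R^d$ with comparable, light-tailed densities, and for super-exponential targets satisfying a radial growth condition. With $N$ particles and a compactly supported initial law, the $\mathbb L_p$ error at time $n$ is $O(1/R_N+1/n)$, where $R_N$ is the size of the region in which the energy is below $\log N$. Both terms are optimal. When this region has a limit shape, we compute the leading error from its Dirichlet heat kernel. In that case we also prove that the genealogical tree started from a point approximates the conditioned path distribution, uniformly over test functions bounded by one, if and only if $n=o(R_N^2)$.

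**Key words:** Interacting particle systems, Metropolis algorithm, genealogical trees, Feynman–Kac formulae, time-uniform estimates.

**MSC (2020):** 65C05, 65C35, 60K35.

## 1 Introduction

Sampling from a distribution $\pi$ known up to a constant is a basic task in statistics and physics. The interacting Metropolis model of Del Moral and Doucet [11] does this with $N$ particles. They move according to a kernel $K$ and are resampled according to a Metropolis ratio built from $\pi$, $K$ and a second kernel $L$. The current population approximates $\pi$, and its ancestral lines approximate the $L$-chain conditioned on its terminal value. Theorem 2 of [11] bounds the two $\mathbb L_p$ errors by quantities of order $N^{-1/2}+\beta(L^{n-m})$ and $nN^{-1/2}$, where $\beta$ is the Dobrushin coefficient and $m$ is fixed.

These bounds require that the ratio be bounded above and below, that $L^m(u,\cdot)\le l_mL^m(v,\cdot)$ for all $u,v$, and that $\pi$ be comparable to the invariant probability of $L$. All three conditions fail for a Gaussian target with random walk kernels. In that case $\beta(L^n)=1$ for every $n$, and every exponential tilt of $\pi$ is a fixed point of the limiting flow, which therefore does not forget its initial condition.

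We show that the particle system nevertheless converges uniformly in time, and we find the optimal rate. The stability comes from the finite size of the population.

We write $\|f\|$ for the supremum norm, $\langle x\rangle=1+|x|$, $B(r)$ for the closed centred ball of radius $r$, and $\mathfrak n_s$ for the centred Gaussian density with covariance $sI$. All functions are measurable.

### 1.1 Description of the model and statement of the results

Let $\pi(dx)\propto h(x)\,dx$ on $\mathbb R^d$, with $h=e^{-H}$, and let
$$K(u,dv)=q_K(v-u)\,dv,\qquad L(v,du)=q(v-u)\,du .$$
The Metropolis ratio of [11] is then
$$G(u,v)=e^{H(u)-H(v)}\,\omega(v-u),\qquad \omega=q/q_K .$$
We make two assumptions.

**(K)** The density $q$ is bounded and is positive near the origin. It has mean zero, covariance $I$ and exponential moments of all orders. Moreover $C^{-1}q_K\le q\le Cq_K$ for some $C$.

**(H)** We have $H=\Phi\circ\Theta$. The function $\Phi$ is convex and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(r)/r\to\infty$. The function $\Theta\ge0$ is Lipschitz, and there are $c_0,r_*>0$ such that
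$$\Theta(re)-\Theta(r'e)\ge c_0(r-r')\qquad (|e|=1,\ r\ge r'\ge r_*).$$

The condition on the covariance can be arranged by a linear change of coordinates. Condition (H) holds, with $\Phi(r)=r^\alpha$, for every $C^1$ energy $H\ge1$ such that
$$|\nabla H(x)|\le C\langle x\rangle^{\alpha-1},\qquad x\cdot\nabla H(x)\ge c|x|^\alpha-C,\qquad \alpha>1 .$$
In particular it covers all finite mixtures of nondegenerate Gaussians. We set
$$R=R_N=\Phi^{-1}(\log N).$$

The particles $U_0^1,\dots,U_0^N$ are independent with law $\mu$. At time $n$, particle $i$ proposes $V_n^i=U_n^i+\xi_n^i$, where the $\xi_n^i$ are independent with density $q_K$. We put $G_n^i=G(U_n^i,V_n^i)$. Each index $i$ then chooses a parent $l$ and sets $U_{n+1}^i=V_n^l$. Given the past, these choices are independent, their laws depend only on $(U_n,V_n)$, and the mean number of children of $l$ is $NG_n^l/\sum_iG_n^i$. This includes the selection rule of [11] with acceptance parameter $\varepsilon=0$ or $\varepsilon=1/\max_iG_n^i$.

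Let $\mathcal U_n^i\in(\mathbb R^d)^{n+1}$ be the ancestral line of $U_n^i$, and put
$$\eta_n^N=\frac1N\sum_i\delta_{U_n^i},\qquad \mathbb Q_n^N=\frac1N\sum_i\delta_{\mathcal U_n^i}.$$

**Theorem 1.** *Assume (K) and (H). Let $p\ge1$ and let $\mu$ have compact support. There is $C<\infty$ such that, for all $N\ge2$, $n\ge1$ and $\|f\|\le1$,*
$$\mathbb E\big(|\eta_n^N(f)-\pi(f)|^p\big)^{1/p}\le C\Big(\frac1{R_N}+\frac1n\Big).$$
*For arbitrary $\mu$, the upper limit of the left side as $n\to\infty$ is at most $C/R_N$, with $C$ independent of $\mu$.*

The exact asymptotics need a further condition, which Gaussian mixtures also satisfy.

**(S)** The limit $\Theta_\infty(x)=\lim_{r\to\infty}\Theta(rx)/r$ exists for every $x$.

The bounded domain $D=\{\Theta_\infty<1\}$ is then the limit shape of $R^{-1}\{H<\log N\}$. For $0<t<\infty$, let $u_t$ be the density at time $t$ of Brownian motion started at $0$ and killed on leaving $D$. Let $u_\infty>0$ be the principal Dirichlet eigenfunction, so that $-\frac12\Delta u_\infty=\lambda_Du_\infty$ in $D$.

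**Theorem 2.** *Assume (K), (H) and (S), and let $\mu$ have compact support. Let $j\ge1$, and let $f$ be bounded and orthogonal in $\mathbb L_2(\pi)$ to the polynomials of degree less than $j$. If $N\to\infty$ and $n/R_N^2\to t\in(0,\infty]$, then in every $\mathbb L_p$, $p<\infty$,*
$$R_N^j\,\eta_n^N(f)\longrightarrow\frac1{j!\,u_t(0)}\int\pi(dz)\,f(z)\,\big((z\cdot\nabla)^ju_t\big)(0).$$

Thus, for $n\gg R^2$, the population samples $u_\infty(x/R)\,\pi(dx)$, normalized, to leading order. For instance, let $\pi$ be the standard Gaussian law, so that we may take $R^2=2\log N$ and $D$ the unit ball. For bounded even $f$ and $n/\log N\to\infty$ we get
$$\log N\,\big(\eta_n^N(f)-\pi(f)\big)\longrightarrow-\frac{\lambda_D}{2d}\,\mathrm{Cov}_\pi\big(f,|z|^2\big).$$
Section 4.3 shows that neither term in Theorem 1 can be improved, and that no target satisfying (H) and (S) admits a time-uniform rate $o(R_N^{-2})$.

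For the genealogical estimate we take $\mu=\delta_y$. Let $Y$ be the $L$-chain with initial law $\pi$, and put
$$\mathbb Q_n(F)=\mathbb E_\pi^L\big(F(Y_n,\dots,Y_0)\mid Y_n=y\big).$$
For $0<t<\infty$, let $\mathsf p_t=u_t(0)/\mathfrak n_t(0)\in(0,1)$. This is the probability that a Brownian bridge of duration $t$ from $0$ to $0$ stays in $D$. Set $\mathsf p_0=1$ and $\mathsf p_\infty=0$.

**Theorem 3.** *Assume (K), (H) and (S), and let $\mu=\delta_y$ and $p\ge1$. If $N\to\infty$ and $n/R_N^2\to t\in[0,\infty]$, then*
$$\sup_{\|F\|\le1}\mathbb E\big(|\mathbb Q_n^N(F)-\mathbb Q_n(F)|^p\big)^{1/p}\longrightarrow2(1-\mathsf p_t).$$
*In particular, this error tends to zero if and only if $n=o(R_N^2)$.*

### 1.2 Notes and contents

Weakening the hypotheses of [11] was proposed as a problem in [12]. Later work on Feynman–Kac models has reached many non-compact examples. Whiteley [18] bounds asymptotic variances under multiplicative drift conditions. Journel and Rousset [16] obtain time-uniform concentration when the ground state is bounded above and below. Caffarel, Del Moral and de Montella [8] prove time-uniform polynomial rates under Lyapunov conditions, and Del Moral, Gerber and Jasra [14] reach the rate $N^{-1/2}$.

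Both [8] and [14] require a bounded weight $G$ and a geometric drift condition for the mutation kernel, which random walks do not satisfy. Del Moral and Gerber [13] allow unstable mutations, but their bound on the maximal error grows with the horizon. To our knowledge, no time-uniform estimate was known for the present model. Our theorems concern kernels excluded from [11] and do not replace its estimates for mixing kernels. We do not treat targets with exponential or heavier tails.

Flows with many fixed points also occur in the selection problem for Fleming–Viot and branching systems. The results of [1, 4, 17] identify limits of stationary empirical measures in one-dimensional models. Theorem 1 is quantitative and holds at every time and in every dimension.

Several ideas below come from earlier work. Replacing a finite population by a cutoff at density $1/N$ is the heuristic of Brunet and Derrida [6, 7]. Moment estimates for paths killed at a barrier are used for branching systems in [2, 3]. The unbiasedness of unnormalized particle measures is classical [10]. Cones of descent are used for the ordinary Metropolis chain in [15]. The cutoff argument of Lemma 5 is modelled on interior estimates for the heat equation.

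Section 2 represents the model by weighted random walks. Section 3 confines the population to energies at most $\log N+O(R)$ and shows that a positive fraction of the weight stays in the interior. Section 4 proves the theorems.

## 2 Feynman–Kac models

From now on (K) and (H) hold and $N$ is large. By conditioning, we take the initial configuration to be deterministic. Fix a radius $r_\mu$, and call the configuration *bounded* if it lies in $B(r_\mu)$. Constants $c,C$ may depend on the model, on $r_\mu$ and on fixed exponents. They do not depend on $N$, $n$ or the initial configuration.

Put $T=\lfloor R^2\rfloor$ and $\mathbb B_i=B(i\delta R)$, where $\delta=1/(10\,\mathrm{Lip}\,\Theta)$, so that $\Theta\le R/2$ on $\mathbb B_4$. Convexity and superlinearity of $\Phi$ give, for each fixed real $a$,
$$R=o(\log N),\qquad \Phi^{-1}(\log N+aR)\sim R,\qquad \sup_{\mathbb B_4}H\le\tfrac12\log N,\qquad \frac1R\inf_{\mathbb B_1^c}H\to\infty. \tag{1}$$

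### 2.1 Weighted particle measures

Let $X$ be the random walk with increment density $q$. We denote its kernel by $P$ and its law and expectation by $\mathbf P_x$ and $\mathbf E_x$. Reversing the density of $(Y_0,\dots,Y_n)$ gives
$$\mathbb Q_n(F)=\mathbf E_y\big(F(X_0,\dots,X_n)\,h(X_n)\big)\big/P^nh(y). \tag{2}$$
Set $Z_0=1$, $Z_{n+1}=Z_nN^{-1}\sum_iG_n^i$, and
$$w_n^i=\frac{Z_n}{N}e^{H(U_n^i)},\qquad \Gamma_n=\sum_iw_n^i\,\delta_{\mathcal U_n^i},\qquad \widehat\Gamma_n=\sum_iw_n^i\,\omega(\xi_n^i)\,\delta_{(\mathcal U_n^i,V_n^i)}.$$
Let $\gamma_n,\widehat\gamma_n$ be the terminal marginals of these measures, $M_n,\widehat M_n$ their total masses, and $\rho_n=\gamma_n/M_n$. On paths, $h$ is evaluated at the terminal point. Then
$$\gamma_n(h)=Z_n,\qquad \widehat\gamma_n(h)=Z_{n+1},\qquad \eta_n^N(f)=\frac{\gamma_n(hf)}{Z_n},\qquad \mathbb Q_n^N(F)=\frac{\Gamma_n(hF)}{Z_n}.$$
We have $cM_n\le\widehat M_n\le CM_n$ by (K). Since $h\le1$, also $Z_n\le M_n$ and $Z_{n+1}\le\widehat M_n$.

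Let $\mathcal F_n$ be the history up to $U_n$, and let $\widehat{\mathcal F}_n$ also include $V_n$. The mutation and selection rules give
$$\mathbb E(\widehat\Gamma_n\mid\mathcal F_n)=\Gamma_n\otimes P,\qquad \mathbb E(\Gamma_{n+1}\mid\widehat{\mathcal F}_n)=\widehat\Gamma_n. \tag{3}$$
Hence $M_n$ is a martingale and $\mathbb E\,\Gamma_n(F)=\int\gamma_0(dx)\,\mathbf E_xF$.

Let $S_n^\lambda$ be the set of paths $(x_0,\dots,x_n)$ with $\max_kH(x_k)\le\lambda$.

**Lemma 1.** *If $\|F\|\le1$ and $F$ vanishes outside $S_n^\lambda$, then*
$$\mathbb E\,|\Gamma_n(F)-\mathbb E\,\Gamma_n(F)|\le CnM_0\,(e^\lambda/N)^{1/2}. \tag{4}$$
*If $\|g\|\le1$ and $g$ vanishes outside $\mathbb B_3$, then*
$$\mathbb E\big(|\gamma_{n+1}(g)-\gamma_n(Pg)|\mid\mathcal F_n\big)\le Ce^{-R}M_n. \tag{5}$$

*Proof.* Let $F'$ be a function of $(x_0,\dots,x_{k+1})$, bounded by one, which vanishes unless $H(x_k)\le\lambda$ and $H(x_{k+1})\le\lambda$. Given $\mathcal F_k$, the variable $\widehat\Gamma_k(F')$ is a sum of independent terms bounded by $CM_ke^\lambda/N$, whose absolute values have total mean at most $CM_k$. Its conditional variance is therefore at most $CM_k^2e^\lambda/N$. The same holds for $\Gamma_{k+1}(F')$ given $\widehat{\mathcal F}_k$. By (3),
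$$\mathbb E\big(|\Gamma_{k+1}(F')-(\Gamma_k\otimes P)(F')|\mid\mathcal F_k\big)\le CM_k(e^\lambda/N)^{1/2}.$$
For (4), take $F'=\mathbf E(F\mid X_0,\dots,X_{k+1})$ and sum over $k<n$. For (5), take $F'=g(x_{n+1})1_{\mathbb B_4}(x_n)$ and $\lambda=\frac12\log N$. The part with $x_n\notin\mathbb B_4$ contributes at most $2M_n\mathbf P_0(|X_1|>\delta R)\le Ce^{-R}M_n$. $\square$

### 2.2 Random walk estimates

For $j\ge0$, let $\mathcal C_j$ be the set of $f$ with $\|f\|\le1$ that are orthogonal in $\mathbb L_2(\pi)$ to the polynomials of degree less than $j$. For $f\in\mathcal C_j$ put
$$\mathcal D_f=\frac1{j!}\int h(z)f(z)\,(z\cdot\nabla)^j\,dz.$$
For $f=1$ and $j=0$, this operator is multiplication by $\int h$.

**Lemma 2.** *Fix $j,m\ge0$. Uniformly in $f\in\mathcal C_j$, $s\ge1$ and $x$, with $v=x/\sqrt s$,*
$$P^s(hf)(x)=(-1)^j\mathcal D_f\mathfrak n_s(x)+O\big(s^{-(d+j+1)/2}\langle v\rangle^{-m}\big), \tag{6}$$
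$$|P^s(hf)(x)|\le Cs^{-j/2}\langle v\rangle^jP^sh(x)+Cs^{-m}. \tag{7}$$

*Proof.* For bounded $s$ both statements hold because $P^sh$ decays faster than any power. For large $s$ we use the local Edgeworth expansion [5, Theorem 19.2]. For a bounded centred density with covariance $I$ and a finite moment of integer order $l\ge3$, it gives polynomials $Q_0=1,Q_1,\dots$ such that
$$s^{d/2}q^{*s}(\sqrt s\,w)=\sum_{i=0}^{l-2}s^{-i/2}Q_i(w)\mathfrak n_1(w)+O\big(s^{-(l-2)/2}\langle w\rangle^{-l}\big),$$
uniformly in $w$ as $s\to\infty$.

Insert this in $P^s(hf)(x)=\int q^{*s}(z-x)h(z)f(z)\,dz$, and expand each $Q_i\mathfrak n_1$ about $-v$ to order $l$ in $z/\sqrt s$. The terms of degree less than $j$ in $z$ integrate to zero. The remainders are controlled by $\langle v-w\rangle^{-l}\le\langle v\rangle^{-l}\langle w\rangle^l$ and the moments of $h$. Taking $l$ large, we obtain for every $m$ and some $m'$
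$$\big|P^s(hf)(x)-(-1)^j\mathcal D_f\mathfrak n_s(x)\big|\le Cs^{-(j+1)/2}\langle v\rangle^{m'}\mathfrak n_s(x)+Cs^{-m}\langle v\rangle^{-m}.$$
This implies (6). It also gives $|P^s(hf)(x)|\le Cs^{-m}$ when $|v|\ge\log s$.

When $|v|\le\log s$, the factor $s^{-1/2}\langle v\rangle^{m'}$ is small. Applying the last display to $f$ and to $1\in\mathcal C_0$, we get
$$|P^s(hf)|\le Cs^{-j/2}\langle v\rangle^j\mathfrak n_s+Cs^{-m},\qquad \mathfrak n_s\le CP^sh+Cs^{-m}.$$
This proves (7). $\square$

From (6), (1) and the positivity of $h$ we deduce, for all $s\ge0$,
$$\|P^sh\|\le C(1+s)^{-d/2},\qquad \sup_{\mathbb B_1^c}P^sh\le CR^{-d},\qquad \inf_{B(r_\mu+\sqrt s)}P^sh\ge c(1+s)^{-d/2}. \tag{8}$$

**Lemma 3.** *Let $\sigma$ be the exit time of $X$ from $\mathbb B_4$. If $x\in\mathbb B_1$ and $n=T$, or if $x\in B(r_\mu)$ and $0\le n\le T$, then*
$$\mathbf P_x(X_n\in\mathbb B_1,\ \sigma>n)\ge c,\qquad \mathbf E_x\big(h(X_n);\ \sigma>n\big)\ge cR^{-d}.$$

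*Proof.* The first bound follows from Donsker's theorem. By the strong Markov property and (8),
$$\mathbf E_x(h(X_s);\sigma>s)\ge P^sh(x)-CR^{-d}.$$
For a small fixed $\epsilon>0$, the right side is at least $R^{-d}$ whenever $s\le s_0:=\lfloor\epsilon R^2\rfloor$ and $|x|\le r_\mu+\sqrt s$. This settles the case $n\le s_0$. If $n>s_0$, Donsker's theorem shows that, with probability at least $c$, we have $\sigma>n-s_0$ and $|X_{n-s_0}|\le\sqrt{s_0}$. We conclude by the Markov property at time $n-s_0$. $\square$

## 3 Interacting processes

We say that an estimate holds *at admissible times* if it holds for all $n$ from a bounded configuration, and for all sufficiently large $n$ from any other configuration. Only the time threshold may depend on that configuration and on $N$.

### 3.1 Confinement of the population

Put
$$W_n=\frac{M_n}{Z_n}=\frac1{\rho_n(h)}=\frac1N\sum_ie^{H(U_n^i)}.$$

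**Proposition 1.** *For every $A\ge1$ there is $A'\ge A$ such that $W_0\le e^{AR}$ implies $\mathbb P(W_n>e^{A'R})\le e^{-R/2}$ for all $n$. There is also $A_0\ge1$ such that $\mathbb P(W_n>e^{A_0R})\le e^{-R/2}$ at admissible times.*

*Proof.* **Step 1: descent.** Let $O=B(r_*+1)$. For $x\notin O$, $e=x/|x|$ and $0\le t\le1$, condition (H) gives
$$\Theta(x-te+z)\le\Theta(x)-c_0t+C|z|.$$
As $q_K$ is positive near $0$, there is $c_1\in(0,1)$ such that a proposal from any $x\notin O$ lowers $\Theta$ by at least $c_1$ with probability at least $c_1$. We say that such a proposal *descends*.

Descending proposals have $G\ge c$, and so do proposals from $O$ with $|\xi|\le1$. By Hoeffding's inequality there is $c_2\in(0,1)$ such that $\Omega_n=\{Z_{n+1}\ge c_2Z_n\}$ satisfies
$$\mathbb P(\Omega_n^c\mid\mathcal F_n)\le e^{-cN}.$$

**Step 2: a Lyapunov function.** Let $b\ge1$ and $\theta\in(0,\frac12]$ be constants to be chosen. Until they are chosen, $c$ and $C$ do not depend on them. For large $N$ we have $\Phi(R)/R\ge2b$, so convexity gives
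$$\Phi(r)-\Phi(t)\ge2b(r-t)\qquad(r\ge R,\ 0\le t\le r). \tag{9}$$
Define $r_n,\widehat r_n\ge R$ by
$$e^{\Phi(r_n)}=NM_n/Z_n,\qquad e^{\Phi(\widehat r_n)}=N\widehat M_n/Z_{n+1}.$$
Then $\Theta(U_n^i)\le r_n$, and
$$w_n^i/M_n=e^{H(U_n^i)-\Phi(r_n)},\qquad w_{n+1}^i/\widehat M_n=e^{H(U_{n+1}^i)-\Phi(\widehat r_n)}.$$
Set
$$\psi=e^{-b\Theta},\quad J_n=\rho_n(\psi),\quad \widehat J_n=\widehat\gamma_n(\psi)/\widehat M_n,\quad a_n=e^{-br_n},\quad \widehat a_n=e^{-b\widehat r_n}.$$
By (9), each of the $N$ terms of $J_n$ is at most $a_n$. Thus $a_n\le J_n\le\min(1,Na_n)$.

Call time $n$ *central* if $\rho_n(\psi1_O)\ge J_n/2$. At such a time $1/W_n\ge cJ_n\ge ca_n$, so $\Phi(r_n)\le\Phi(R)+br_n+C$. By (9),
$$r_n\le3R,\qquad W_n\le Ce^{3bR}. \tag{10}$$
We shall prove that, for some constant $\kappa<1$,
$$\mathbb E(J_{n+1}^{-\theta}\mid\mathcal F_n)\le\kappa J_n^{-\theta}+Ce^{3bR}\,1_{\{n\text{ central}\}}. \tag{11}$$
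We use an elementary inequality. If $\Sigma=\sum_i\Sigma_i$ is a sum of independent variables in $[0,a]$, then
$$\mathbb E\Sigma\ \mathbb E\frac1{\Sigma+a}\le\mathbb E\sum_i\frac{\Sigma_i}{\Sigma-\Sigma_i+a}\le1. \tag{12}$$

**Step 3: selection.** Given $\widehat{\mathcal F}_n$, the variable
$$\Sigma'=\gamma_{n+1}\big(\psi1_{\{\Theta\le\widehat r_n\}}\big)/\widehat M_n$$
is a sum of independent variables in $[0,\widehat a_n]$, by (9). Its mean is at least $\widehat J_n-\widehat a_n$. By (12), the ratio $\Xi'=(\widehat J_n+\widehat a_n)/(\Sigma'+\widehat a_n)$ has conditional mean at most $3$.

The variable $\zeta=M_{n+1}/\widehat M_n=e^{\Phi(r_{n+1})-\Phi(\widehat r_n)}$ has conditional mean one. By (9), $a_{n+1}\ge\widehat a_n/(1+\zeta)$. Hence
$$J_{n+1}\ge\max(\Sigma'/\zeta,\ a_{n+1})\ge\frac{\Sigma'+\widehat a_n}{2(1+\zeta)}.$$
On $\Omega_n$ we have $\Phi(\widehat r_n)\le\Phi(r_n)+C$, so $\widehat a_n\ge ca_n$, again by (9). There $1/J_{n+1}\le C(1+\zeta)\Xi'/(\widehat J_n+a_n)$. The inequalities of Jensen and Cauchy–Schwarz give
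$$\mathbb E(J_{n+1}^{-\theta}\mid\widehat{\mathcal F}_n)\le C^\theta(\widehat J_n+a_n)^{-\theta}\qquad\text{on }\Omega_n. \tag{13}$$
At a central time the right side is at most $Ce^{3bR}$.

**Step 4: mutation.** Suppose $n$ is not central, and condition on $\mathcal F_n$. Let $\Sigma$ be the sum of the terms of $J_n$ belonging to particles outside $O$ whose proposals descend. Then
$$\Sigma\le J_n,\qquad \mathbb E\Sigma\ge c_1J_n/2,\qquad \widehat J_n\ge ce^{bc_1}\Sigma.$$
In particular $\Sigma\ge c_1J_n/4$ with probability at least $c_1/4$. On that event, $\Xi=J_n/(\widehat J_n+a_n)$ is at most $Ce^{-bc_1}$. Also $\mathbb E\,\Xi\le C$ by (12). From (13) and Hölder's inequality,
$$\mathbb E\big((J_n/J_{n+1})^\theta1_{\Omega_n}\mid\mathcal F_n\big)\le C^\theta\Big(e^{-\theta bc_1}+(1-c_1/4)^{1-\theta}\Big).$$
Choose $\theta$ small and then $b$ large, so that the right side is at most $1-c_1/8$.

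At any time, central or not, $J_{n+1}\ge\min_i\psi(V_n^i)$. Hence $J_n/J_{n+1}\le N\exp(Cb\max_i|\xi_n^i|)$. By Cauchy–Schwarz, $\Omega_n^c$ contributes at most $CN^2e^{-cN}$ to the conditional mean of $(J_n/J_{n+1})^\theta$. This proves (11).

**Step 5: conclusion.** If $W_0\le e^{AR}$, then (9) gives $J_0^{-\theta}\le e^{(b+A)R}$. By (11), $\mathbb EJ_n^{-\theta}\le e^{CR}$ for all $n$, with $C$ depending on $A$. From an arbitrary configuration, the same bound holds for all large $n$ with a fixed $C$.

Let $l=\lceil C'R\rceil$ with $C'$ large. Since $J_n\le1$, (11) bounds the probability that $[n-l,n]$ contains no central time by $\kappa^le^{CR}\le e^{-R}$. When $n<l$ we use time $0$ in place of a central time. Thus, by (10), with probability at least $1-e^{-R}$ some $k\in[(n-l)^+,n]$ has $W_k\le e^{CR}$.

Outside a further event of probability at most $(l+1)(e^{-R}+e^{-cN})$, every $k$ in this interval satisfies $M_n\le e^RM_k$ and $Z_n\ge c_2^lZ_k$. Then $W_n\le e^{CR}e^Rc_2^{-l}$, which proves both assertions. $\square$

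### 3.2 Diffusive scaling

The functions $\Theta(R\,\cdot)/R$ are equi-Lipschitz. Every sequence of $N$ tending to infinity thus has a subsequence along which they converge locally uniformly to some $\Theta_\infty$. Under (S) no extraction is needed.

The limit is Lipschitz, vanishes at $0$, and increases at rate at least $c_0$ along each ray. So $D=\{\Theta_\infty<1\}$ is bounded, star-shaped and contains $B(4\delta)$. Its boundary $\{\Theta_\infty=1\}$ is Lebesgue null. Each boundary point is the vertex of an open cone contained in $\{\Theta_\infty>1\}$.

Let $P_t^D$ be the semigroup of Brownian motion killed outside $D$. We use the following standard facts [9, Chapter 2]. Its kernel is smooth and positive for $t>0$ inside $D$. For bounded $g$, the function $P_t^Dg$, extended by zero, is continuous on $\mathbb R^d$.

Write $\widetilde\gamma_n,\widetilde\rho_n$ for the images of $\gamma_n,\rho_n$ under $x\mapsto x/R$.

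**Lemma 4.** *Along such a subsequence, let $n/R^2\to t\in(0,\infty)$. For each $A\ge1$ and each bounded continuous $g$,*
$$\widetilde\gamma_n(g)/M_0-\widetilde\rho_0(P_t^Dg)\longrightarrow0$$
*in probability, uniformly over initial configurations with $W_0\le e^{AR}$.*

*Proof.* Set
$$\lambda^-=\log N-R,\qquad \lambda^+=\log N+A'R,\qquad S^\pm=S_n^{\lambda^\pm}. \tag{14}$$
By Proposition 1, all ancestral lines lie in $S^+$ with probability at least $1-(n+1)e^{-R/2}$.

By the cone property, a Brownian motion that reaches $\partial D$ immediately enters $\{\Theta_\infty>1\}$. Hence the maximum of $\Theta_\infty$ along its path up to time $t$ is almost surely different from $1$. Donsker's theorem and (1) give, whenever $x_N\to x$,
$$\mathbf E_{Rx_N}\big(g(X_n/R);S^\pm\big)\longrightarrow P_t^Dg(x).$$
The limit is continuous, and all these functions of the starting point vanish outside a fixed ball. The convergence is therefore uniform.

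Taking $g=1$ yields $\mathbb E\,\Gamma_n(S^+\setminus S^-)=o(M_0)$. On $S^-$ we apply (4), whose right side is $CnM_0e^{-R/2}=o(M_0)$. $\square$

**Proposition 2.** *At admissible times, for all $\epsilon\in(0,1)$,*
$$\mathbb P\big(\rho_n(\mathbb B_1)\le\epsilon\big)+\mathbb P\big(Z_n\le\epsilon R^{-d}M_{(n-T)^+}\big)\le C\sqrt\epsilon+Ce^{-R/3}.$$

*Proof.* Call a configuration *confined* if $W\le e^{A_0R}$. Let $I_n$ be the indicator of this event at time $n$, and let $\nu_n=\rho_n(\mathbb B_1)$. Since $1/W_n\le\nu_n+\sup_{\mathbb B_1^c}h$, (1) shows that $\nu_n\ge e^{-2A_0R}$ when $I_n=1$.

Start from a confined configuration. Use Lemma 3, then (4) with $\lambda=\frac12\log N$, and Markov's inequality. Outside an event of probability at most $CR^{d+2}e^{2A_0R}N^{-1/4}\le N^{-1/5}$, we obtain
$$\gamma_T(\mathbb B_1)\ge c\,\nu_0M_0,\qquad Z_T\ge cR^{-d}\nu_0M_0. \tag{15}$$
From a bounded configuration, $\nu_0=1$ and (15) holds in the same sense with $T$ replaced by any given $n\le T$.

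We claim that, from every confined configuration,
$$\mathbb E\big(\nu_T^{-1/2}I_T\big)\le\tfrac12\nu_0^{-1/2}+C. \tag{16}$$
The event where (15) fails contributes at most $N^{-1/5}e^{A_0R}\le1$. Where it holds,
$$\nu_T^{-1/2}\le C\nu_0^{-1/2}(M_T/M_0)^{1/2}, \tag{17}$$
and the last factor has second moment one.

If (16) were false, there would be confined configurations, with $N\to\infty$, for which $\mathbb E(\nu_T^{-1/2}I_T)-\frac12\nu_0^{-1/2}\to\infty$. The measures $\widetilde\rho_0$ are supported in a fixed ball. Extract a subsequence along which Lemma 4 applies and $\widetilde\rho_0$ converges weakly to some $\rho$.

- If $\rho(D)=0$, then $M_T/M_0\to0$ in probability. The right side of (17) has mean $o(\nu_0^{-1/2})$.
- If $\rho(D)>0$, apply Lemma 4 to $1$ and to a nonzero continuous $g$ with $0\le g\le1_{B(\delta)}$. It shows that $\nu_T$ exceeds a positive constant with probability tending to one. By Cauchy–Schwarz, the right side of (17) contributes $o(\nu_0^{-1/2})$ on the complementary event.

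Both cases give a contradiction, so (16) holds.

Write $n=n_0+lT$ with $l=\min(\lfloor n/T\rfloor,\lceil2A_0R\rceil)$. Iterating (16),
$$\mathbb E\big(\nu_n^{-1/2}I_{n_0}I_{n_0+T}\cdots I_n\big)\le2^{-l}\,\mathbb E\big(\nu_{n_0}^{-1/2}I_{n_0}\big)+C.$$
If $l=\lceil2A_0R\rceil$, the first term on the right is at most $2^{-l}e^{A_0R}\le1$. Otherwise $n_0<T$, and we need only consider a bounded start. The first term is then bounded by the version of (15) and (17) at time $n_0$.

By Proposition 1, the product of the indicators vanishes with probability at most $(l+1)e^{-R/2}$. Markov's inequality now gives the estimate for $\rho_n(\mathbb B_1)$. The estimate for $Z_n$ follows by applying it at time $n-T$ and using (15) from that time. When $n<T$, we use (15) from time $0$. $\square$

## 4 Asymptotic analysis

### 4.1 A uniform convergence theorem

Fix a smooth $\chi_0$ with $1_{B(2\delta)}\le\chi_0\le1_{B(3\delta)}$, and put $\chi=\chi_0(\cdot/R)$. For $1\le s\le n\wedge T$, let
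$$e_{n,s}(f)=\big|\gamma_n(hf)-\gamma_{n-s}\big(\chi P^s(hf)\big)\big|.$$

**Lemma 5.** *For fixed $j,m\ge0$ and all $f\in\mathcal C_j$,*
$$\mathbb E\big(e_{n,s}(f)\mid\mathcal F_{n-s}\big)\le CR^{-d-j}(s/R^2)^mM_{n-s}.$$

*Proof.* Put $\epsilon=R^{-d-j}(s/R^2)^m$, $g_i=P^i(hf)$ and $\Delta_i=P(\chi g_i)-\chi Pg_i$. Then
$$\gamma_n(g_0)-\gamma_{n-s}(\chi g_s)=\gamma_n\big((1-\chi)g_0\big)+\sum_{i<s}(\gamma_{n-i}-\gamma_{n-i-1}P)(\chi g_i)+\sum_{i<s}\gamma_{n-i-1}(\Delta_i).$$
By (1) and (5), the first two terms have conditional $\mathbb L_1$ norm at most $CR^2e^{-R}M_{n-s}\le C\epsilon M_{n-s}$. Since $M_n$ is a martingale, it remains to prove $\|\Delta_i\|\le C\epsilon R^{-2}$.

With $\xi$ of density $q$,
$$\Delta_i(x)=\mathbb E\big((\chi(x+\xi)-\chi(x))\,g_i(x+\xi)\big).$$
The event $|\xi|>\delta R/2$ contributes $O(e^{-R})$. On its complement the integrand vanishes unless $|x|>3\delta R/2$, and then the segment $[x,x+\xi]$ lies outside $\mathbb B_1$. For such $x$ and $\xi$, estimate (6) with exponent $d+j+1+2m$ gives
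$$|g_i(x)|\le C\epsilon,\qquad |g_i(x+\xi)-g_i(x)|\le C\epsilon\langle\xi\rangle/R.$$
For $i=0$ these bounds follow from (1).

Finally $|\chi(x+\xi)-\chi(x)|\le C|\xi|/R$ and, because $\xi$ is centred,
$$\big|\mathbb E\big(\chi(x+\xi)-\chi(x);\ |\xi|\le\delta R/2\big)\big|\le CR^{-2}.$$
Writing $g_i(x+\xi)=g_i(x)+(g_i(x+\xi)-g_i(x))$ completes the proof. $\square$

**Theorem 4.** *Assume (K) and (H), and fix $j,p\ge1$. For large $N$, at admissible times $n\ge1$, every $f\in\mathcal C_j$ satisfies*
$$\mathbb E\big(|\eta_n^N(f)|^p\big)^{1/p}\le C\big(R^{-j}+n^{-(j\vee2)/2}\big).$$

*Proof.* Fix an integer $m>jp$. It suffices to show that, for all $\Lambda\ge1$,
$$\mathbb P\Big(|\eta_n^N(f)|>C(\Lambda/R)^j+Cn^{-(j\vee2)/2}\Big)\le C\Lambda^{-m}. \tag{18}$$
As $|\eta_n^N(f)|\le1$, we may assume $\Lambda\le R$. Put $s=\lfloor R^2/\Lambda\rfloor$, so that $R/2\le s\le T$.

Suppose first that $n\ge s$. On the support of $\chi$ we have $\langle x/\sqrt s\rangle\le CR/\sqrt s$. By (7),
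$$\chi\,|P^s(hf)|\le C(\Lambda/R)^j\chi P^sh+CR^{-d-j-4m}.$$
Integrating against $\gamma_{n-s}$ gives
$$|\gamma_n(hf)|\le C(\Lambda/R)^j(Z_n+\mathcal E),\qquad \mathcal E=e_{n,s}(1)+R^je_{n,s}(f)+R^{-d-4m}M_{n-s}.$$
Let $n'=(n-T)^+\le n-s$. Lemma 5 shows that $\mathbb E(\mathcal E\mid\mathcal F_{n'})\le C\Lambda^{-4m}R^{-d}M_{n'}$. By Markov's inequality and Proposition 2,
$$\mathcal E\le\Lambda^{-2m}R^{-d}M_{n'}\le Z_n$$
outside an event of probability at most $C\Lambda^{-m}$. This gives (18).

Suppose now that $n<s$. We need only consider a bounded start, so $\chi=1$ on the support of $\gamma_0$. By (6) and (8),
$$\gamma_0(P^nh)\ge cn^{-d/2}M_0,\qquad |\gamma_0(P^n(hf))|\le Cn^{-(d+(j\vee2))/2}M_0.$$
For $j=1$ we have used $\nabla\mathfrak n_n(x)=-x\,\mathfrak n_n(x)/n$. By Lemma 5, outside an event of probability at most $C\Lambda^{-m}$,
$$e_{n,n}(1)\le\tfrac c2R^{-d}M_0,\qquad e_{n,n}(f)\le R^{-d-j}M_0.$$
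Since $R^{-d}\le n^{-d/2}$, taking the ratio gives (18) again. $\square$

*Proof of Theorem 1.* For bounded $N$ the statement is trivial. For large $N$, condition on the initial configuration and apply Theorem 4 to $(f-\pi(f))/2\in\mathcal C_1$. The assertion for arbitrary $\mu$ follows from the reverse Fatou lemma, since the error is bounded. $\square$

### 4.2 The exact errors

*Proof of Theorem 2.* We may assume $f\in\mathcal C_j$. By Theorem 4 it suffices to prove convergence in probability. Put $\bar u_t=u_t/\int u_t$. We first show that, if $n/R^2\to t\in(0,\infty]$ and $g$ is bounded and continuous, then
$$\widetilde\rho_n(g)\longrightarrow\int g\,\bar u_t\qquad\text{in probability.} \tag{19}$$
For $t<\infty$ this follows from Lemma 4, because $\widetilde\rho_0\to\delta_0$.

For $t=\infty$, fix an integer $l\ge1$ and $\epsilon\in(0,1)$, and put $n'=n-lT$. By Propositions 1 and 2, with probability at least $1-C\sqrt\epsilon-o(1)$ the configuration at time $n'$ is confined and $\widetilde\rho_{n'}(B(\delta))\ge\epsilon$. On this event, Lemma 4 gives
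$$\widetilde\rho_n(g)-\frac{\widetilde\rho_{n'}(P_l^Dg)}{\widetilde\rho_{n'}(P_l^D1)}\longrightarrow0\qquad\text{in probability.}$$
The principal eigenvalue is simple and isolated, and $P_1^D$ maps $\mathbb L_2(D)$ boundedly into $\mathbb L_\infty(D)$. With $\int u_\infty^2=1$, it follows that $e^{\lambda_Dl}P_l^Dg\to u_\infty\int u_\infty g$ uniformly as $l\to\infty$. On our event $\widetilde\rho_{n'}(u_\infty)\ge c\epsilon$, so the ratio tends uniformly to $\int g\,\bar u_\infty$. Letting $N\to\infty$, then $l\to\infty$, then $\epsilon\to0$ proves (19).

Now fix $0<\tau<t\wedge1$ and put $s=\lfloor\tau R^2\rfloor$. By (6), $R^{d+j}P^s(hf)(Rx)\to(-1)^j\mathcal D_f\mathfrak n_\tau(x)$ uniformly in $x$. Using (19) at time $n-s$ and integrating by parts, we find
$$\frac{R^{d+j}\gamma_{n-s}(\chi P^s(hf))}{M_{n-s}}\longrightarrow\int\mathfrak n_\tau\,\mathcal D_f(\chi_0\bar u_{t-\tau})\qquad\text{in probability.}$$
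As $\tau\to0$, the right side tends to $\mathcal D_f\bar u_t(0)$. By Lemma 5, the left side differs from $R^{d+j}\gamma_n(hf)/M_{n-s}$ by at most $C\tau$ in $\mathbb L_1$.

The same argument for $1\in\mathcal C_0$ applies to $R^dZ_n/M_{n-s}$, with limit $\bar u_t(0)\int h>0$. Take the ratio, let $N\to\infty$, and then let $\tau\to0$. $\square$

*Proof of Theorem 3.* We use the notation (14), with $A=1$. Suppose first that $t<\infty$. We claim that
$$\mathbb Q_n(S^\pm)\longrightarrow\mathsf p_t. \tag{20}$$
Fix either sign, and let $\sigma$ be the first time at which $H(X_k)>\lambda^\pm$. Then $X_\sigma\notin\mathbb B_4$, and by (2),
$$1-\mathbb Q_n(S^\pm)=\mathbf E_y\big(P^{n-\sigma}h(X_\sigma);\ \sigma\le n\big)\big/P^nh(y).$$
If $t=0$, (8) bounds this by $C(1+n)^{d/2}R^{-d}\to0$.

Let $t>0$, and put $\mathfrak n_v=0$ for $v\le0$. The function $(v,x)\mapsto\mathfrak n_v(x)$ is bounded and continuous on $\{|x|\ge\delta\}$. By (6) and (1),
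$$R^dP^ih(Rx)-\mathfrak n_{i/R^2}(x)\int h\longrightarrow0$$
uniformly in $i\ge0$ and $|x|\ge\delta$. By Donsker's theorem and the cone property, $(\sigma/R^2,X_\sigma/R)$ converges in law to the exit time and exit point $(\sigma_D,x_D)$ of Brownian motion started at $0$. Hence
$$1-\mathbb Q_n(S^\pm)\longrightarrow\mathbb E\,\mathfrak n_{t-\sigma_D}(x_D)\big/\mathfrak n_t(0).$$
Hunt's formula $u_t(0)=\mathfrak n_t(0)-\mathbb E\,\mathfrak n_{t-\sigma_D}(x_D)$ now gives (20).

Let $z_n=M_0P^nh(y)$, so that $z_n\ge cM_0R^{-d}$. With probability tending to one, all ancestral lines lie in $S^+$. By (20),
$$\mathbb E\,\Gamma_n(h1_{S^+\setminus S^-})/z_n=\mathbb Q_n(S^+\setminus S^-)\longrightarrow0.$$
Together with (4) on $S^-$, this shows that $\Gamma_n(hF)/z_n-\mathbb Q_n(F1_{S^-})\to0$ in probability, uniformly in $\|F\|\le1$. Since $\mathsf p_t>0$, we may divide by the case $F=1$ and obtain
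$$\mathbb Q_n^N(F)-\mathbb Q_n(F\mid S^-)\longrightarrow0.$$
By boundedness this holds in $\mathbb L_p$, uniformly in $F$. The result follows from (20) and the identity
$$\sup_{\|F\|\le1}|\mathbb Q_n(F\mid S^-)-\mathbb Q_n(F)|=2\big(1-\mathbb Q_n(S^-)\big).$$

Suppose finally that $t=\infty$, and fix an integer $l\ge1$. Let $F=1$ if $H(x_{n-lT})\le\lambda^+$, and $F=-1$ otherwise. By Proposition 1, $\mathbb Q_n^N(F)=1$ with probability tending to one. The local expansion used in Lemma 2 gives $\|q^{*s}\|\le Cs^{-d/2}$. So, by (8), for large $N$,
$$\mathbb Q_n(F=1)\le\frac{\mathbf P_y(|X_{n-lT}|\le CR)\,\|P^{lT}h\|}{P^nh(y)}\le Cl^{-d/2}.$$
As $l$ is arbitrary and the error never exceeds $2$, its limit is $2$. $\square$

### 4.3 Optimality

Take any $\Phi$ allowed by (H), and
$$\Theta(x)=\max(x_1/2,\,-x_1,\,|x_2|,\dots,|x_d|).$$
Then $D=(-1,2)\times(-1,1)^{d-1}$ and $u_\infty$ is a product of sine arches. Thus $\partial_1u_\infty(0)>0$, while the other first derivatives vanish at $0$. The function $f=\operatorname{sign}x_1$ has positive covariance with $x_1$ under $\pi$. By Theorem 2, $R_N(\eta_n^N(f)-\pi(f))$ has a nonzero limit when $n/R_N^2\to\infty$. So the term $1/R_N$ in Theorem 1 is optimal for every $\Phi$ and every dimension.

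Now take any target satisfying (H) and (S). Let $f=\Delta g/h$, where $g$ is smooth and compactly supported with $\int g=\int h$. This function is bounded and orthogonal to the affine functions, so $\pi(f)=0$. Theorem 2 with $j=2$ gives
$$R_N^2\,\eta_n^N(f)\longrightarrow\frac{\Delta u_\infty(0)}{u_\infty(0)}=-2\lambda_D\ne0\qquad(n/R_N^2\to\infty).$$
The long-time error is therefore not $o(R_N^{-2})$ for any such target. In particular, the rate $N^{-1/2}$ of [11] fails for all of them.

For the same $f$, with $\mu=\delta_y$ and $n$ fixed, Theorem 3 shows that $\eta_n^N(f)\to P^n(hf)(y)/P^nh(y)$ as $N\to\infty$. By (6), this limit is asymptotic to $-d/n$. So the term $1/n$ is optimal as well.
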